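# LIMA: Lifted Inverse Moment Algorithm for Unmixing Sources with General Polynomial Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of structured vectors in $\mathbb R^N$, such as matrices of rank $r$, from unknown linear mixtures of $R$ of them. Johnston *et al.* (2023) gave a polynomial-time algorithm for points of an algebraic variety. Its guarantee requires noiseless data, known equations and a small ratio $R/N$. For $n\times n$ matrices of rank $r$, it stops at about $n^2/((r+1)!)^2$ components. Recovery under noise, and recovery from subspaces of nearly full dimension, were left open.

We resolve both questions with a lifted inverse moment algorithm (LIMA). Let the sources be produced by any well-conditioned polynomial map of fixed degree $q\ge2$ in $p$ smoothed latent variables. LIMA recovers them in polynomial time, under inverse-polynomial noise, whenever $N-R\ge\varepsilon p^q$. The map may be unknown, provided that samples from it are available. For every fixed rank, this gives $(1-\varepsilon)n^2$ components, which is optimal up to $\varepsilon$. A second result treats noiseless matrices of unbounded rank, with total rank up to any constant multiple of $n$.

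## 1 Introduction

Linear mixtures of structured objects appear throughout unsupervised learning. The bands of a hyperspectral image mix low-rank abundance maps, the layers of a relational data set mix a few interaction patterns, and the moments of related populations mix the moments of shared components. When the mixing weights are unknown and unrestricted, the data reveal only the linear span of the components. A basis of this span has to be singled out by the structure of each component.

The classical case is that of rank-one matrices, which underlies tensor decomposition (De Lathauwer, 2006). Many models call for richer components. Matrices of rank $r$ lead to the block term decomposition (De Lathauwer, 2008). Moment tensors and outputs of polynomial networks lead to varieties whose equations may not be known at all. The problem is NP-hard in the worst case (Buss *et al.*, 1999), so one studies generic or smoothed components.

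Johnston, Lovitz and Vijayaraghavan (2023) formulated this task for a general variety $\mathcal X$ in an $N$-dimensional space. Generic components are identifiable up to $R=\operatorname{codim}\mathcal X$, which is $(1-o(1))N$ in the main examples. Their algorithm, however, is guaranteed to work only for a fraction of this range, and the fraction decays factorially with the degree of the equations. Two extensions are known for the simpler task of certifying that a subspace contains *no* nonzero point of $\mathcal X$. Bhaskara *et al.* (2024) gave a noise-tolerant smoothed analysis, and Derksen *et al.* (2024) reached nearly full dimension. Dastidar, Weicht and Wein (2025, Section 1.3) pose the extension of these two results to subspaces with planted points as an open problem.

We solve this problem for general varieties in the exact setting, and for general polynomial generators in the noisy setting. First, we show that one inequality suffices for exact recovery: for some $k$, the forms of degree $k$ span fewer than $\binom{N-R}{k}$ dimensions as functions on $\mathcal X$. No knowledge of the equations or the symmetries of $\mathcal X$ enters the proof. Second, we show that the same inequality yields a stable algorithm for smoothed components. This **L**ifted **I**nverse **M**oment **A**lgorithm (LIMA) accesses the structure only through a moment matrix, so the structure can be learned from samples. Third, for matrices whose rank grows with their size, we prove a polynomial-time guarantee at every constant level of overcompleteness.

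Our interest is in the boundary of polynomial-time recovery, and we do not optimize the exponents, which are large. We take the numbers of components to be known. As in Johnston *et al.* (2023), running times count real arithmetic operations, together with a constant number of eigenvalue or singular value decompositions.

Section 2 sets up the model, and Section 3 presents LIMA. Section 4 treats the noiseless problem, lists the assumptions, and states the guarantees. Section 5 relates them to earlier work. The remaining proofs are in Section 6, Appendix.

## 2 Model framework

Let $g:\mathbb R^p\to\mathbb R^N$ be a polynomial map of degree at most $q$, called the *generator*. There are $R$ components $v_1,\dots,v_R\in\mathbb R^N$, of two *types*. The first $s\ge1$ are *structured*: $v_i=g(z_i)$ with $z_i\in\mathbb R^p$. The others are *unstructured*: $v_i=z_i\in\mathbb R^N$. The main case is $s=R$. We observe $L$ mixtures, the columns of
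$$
A=VW^T+E\in\mathbb R^{N\times L},\qquad V=[v_1,\dots,v_R],\quad W\in\mathbb R^{L\times R}. \tag{2.1}
$$
The mixing matrix $W$ and the noise $E$ are unknown, and may depend on $V$ in any way. The goal is to estimate $v_1,\dots,v_s$ up to order and scale. We write $U=\operatorname{span}(v_1,\dots,v_R)$ and $c=N-R$.

### 2.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and tensors, and the operator norm of linear maps. The space of symmetric tensors of order $d$ over $U$ is $S^d(U)$. A *form* is a homogeneous polynomial. We identify a form $f$ of degree $d$ with the symmetric tensor satisfying $f(v)=\langle f,v^{\otimes d}\rangle$, so that $\|ff'\|\le\|f\|\,\|f'\|$.

For a polynomial $P$, let $\|P\|_\gamma$ be its $L^2$ norm under the standard Gaussian law. With $z\sim N(0,I_p)$, define
$$
\Sigma_d=\mathbb E\big[g(z)^{\otimes d}(g(z)^{\otimes d})^T\big],\qquad h_d=\operatorname{rank}\Sigma_d,\qquad |f|_g^2=\langle f,\Sigma_df\rangle=\|f\circ g\|_\gamma^2 .
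$$
Thus $h_d$ is the dimension of the space of forms of degree $d$, viewed as functions on the image of $g$. For a variety $\mathcal X$, we define $h_d(\mathcal X)$ in the same way.

Throughout, $k\ge2$ is an integer, and
$$
D=2k(k-1),\qquad \mathcal S=\operatorname{span}\big(v_1^{\otimes D},\dots,v_s^{\otimes D}\big).
$$

## 3 Lifted Inverse Moment Algorithm (LIMA)

The singular vectors of $A$ estimate $U$, but do not distinguish between its bases. The lifted space $\mathcal S$ does determine the structured components, by simultaneous diagonalization (Leurgans *et al.*, 1993). To locate $\mathcal S$ inside $S^D(U)$, we look for the tensors that are most typical of the generator, as measured by the regularized inverse of $\Sigma_D$.

**Algorithm 1 (LIMA).**

**Input:** the matrix $A$; integers $R,s,k$; a symmetric estimate $\widehat\Sigma$ of $\Sigma_D$; a number $\lambda>0$.

**Output:** unit vectors $\hat v_1,\dots,\hat v_s$.

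**Steps:**

1. Let $\widehat U$ be the span of the top $R$ left singular vectors of $A$.
2. Restrict the quadratic form $T\mapsto\langle T,(\widehat\Sigma+\lambda I)^{-1}T\rangle$ to $S^D(\widehat U)$. Let $\widehat{\mathcal S}$ be the span of the $s$ eigenvectors of this restriction with the smallest eigenvalues.
3. Project two independent standard Gaussian tensors of $S^D(\mathbb R^N)$ onto $\widehat{\mathcal S}$. In each of them, contract $D-2$ indices in pairs, obtaining $N\times N$ matrices $\widehat M$ and $\widehat M'$.
4. Let $P\in\mathbb R^{N\times s}$ hold the top $s$ singular vectors of $\widehat M'$. Compute the eigenvectors of $(P^T\widehat MP)(P^T\widehat M'P)^{-1}$, multiply them by $P$, and normalize.

The cost is $N^{O(k^2)}+\operatorname{poly}(N,L)$.

## 4 Theoretical guarantees

### 4.1 Exact recovery for an arbitrary variety

We begin with exact data. As $\lambda\to0$, the form in Step 2 stays bounded precisely on the range of $\Sigma_D$, which is the span of all tensors $g(z)^{\otimes D}$. The question is therefore whether this span meets $S^D(U)$ only in $\mathcal S$.

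Suppose that the $v_i$ are linearly independent. The expansion
$$
\Big(\sum_i x_iv_i\Big)^{\otimes D}=\sum_{|\alpha|=D}x^\alpha v^\alpha
$$
defines a basis $\{v^\alpha\}$ of $S^D(U)$. Call a form $f$ a *certificate* for the monomial $x^\alpha$ if it has degree $|\alpha|$ and
$$
f(x_1v_1+\dots+x_Rv_R)=x^\alpha\quad\text{for all }x. \tag{4.1}
$$
When $|\alpha|=D$, the number $\langle f,T\rangle$ is then the coefficient of $v^\alpha$ in $T\in S^D(U)$. Let $\ell_i$ be linear forms with $\ell_i(v_j)=\delta_{ij}$. Multiplying $f$ by $\ell_i$ gives a certificate for $x_ix^\alpha$.

The following monomials of degree $k$ are called *basic*:

- **(a)** $x_{i_1}\cdots x_{i_k}$, for $k$ distinct components of the same type;
- **(b)** $x_ix_j^{k-1}$, for $j\le s$ and $i\ne j$;
- **(c)** $x_j^k$, for $j>s$.

**Lemma 1.** *Every monomial of degree $D$ other than $x_1^D,\dots,x_s^D$ is divisible by a basic monomial.*

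Indeed, a monomial with no divisor of kind (a) involves at most $2(k-1)$ variables, so some $x_j$ has exponent at least $k$. This gives a divisor of kind (c) if $j>s$, and of kind (b) if $j\le s$.

**Proposition 1.** *Let $\mathcal X\subset\mathbb C^N$ be an irreducible conic variety that spans $\mathbb C^N$, and suppose that $h_k(\mathcal X)<\binom{N-R}{k}$. Then, for generic $v_1,\dots,v_s\in\mathcal X$ and $v_{s+1},\dots,v_R\in\mathbb C^N$,*
$$
S^D(U)\cap\operatorname{span}\{v^{\otimes D}:v\in\mathcal X\}=\mathcal S .
$$

*Proof.* By Lemma 1, it suffices to give each basic monomial a certificate that vanishes on $\mathcal X$. All conditions below are constructible, so they hold generically once they hold on a Zariski dense set.

Fix the components that do not occur in the monomial, and a linear surjection $\Pi:\mathbb C^N\to\mathbb C^c$ that annihilates them. It is enough to find a certificate for the projections of the remaining components that vanishes on $\Pi\mathcal X$.

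For kind (a), let $u_1,\dots,u_c$ be the projections of $c$ generic vectors of the relevant type. They form a basis of $\mathbb C^c$. Let $y_1,\dots,y_c$ be the dual coordinates, and put $y_S=\prod_{i\in S}y_i$. Since $\binom ck>h_k(\mathcal X)$, some nontrivial relation $\sum_{|S|=k}a_Sy_S$ vanishes on $\Pi\mathcal X$. For each $S$, consider the set of $c$-tuples that admit a relation with $a_S\ne0$. These finitely many sets cover a dense subset of an irreducible variety, so one of them is dense. Permuting the $u_i$ shows that all of them are dense. Take $S=\{1,\dots,k\}$. Every other $y_{S'}$ vanishes on $\operatorname{span}(u_1,\dots,u_k)$, so the relation divided by $a_S$ is a certificate.

For kind (b), build the basis from vectors of the type of $v_i$. Let $d$ be the least degree in which the $y_S$ are linearly dependent on $\Pi\mathcal X$. Then $2\le d\le k$. By the same symmetry argument, there is a relation $F=y_1F_1+F_0$ of degree $d$ with $F_1\neq0$, where $F_0$ and $F_1$ do not involve $y_1$. By minimality of $d$, the form $F_1$ does not vanish identically on $\Pi\mathcal X$. For every vector $u'$,
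$$
F(x_1u_1+x_2u')=x_1x_2^{d-1}F_1(u')+x_2^dF(u'). \tag{4.2}
$$
For generic $u'\in\Pi\mathcal X$, we have $F(u')=0$, $F_1(u')\ne0$ and $y_2(u')\ne0$. Hence a scalar multiple of $y_2^{k-d}F$ is a certificate.

For kind (c), take any nonzero form of degree $k$ that vanishes on $\Pi\mathcal X$. It is nonzero at a generic vector, and rescaling gives a certificate. ∎

### 4.2 Assumptions

We measure all sizes by one parameter $B\ge\max(N,p,2)$, which is polynomial in $N$ in the applications.

**(A1)** The generator is well conditioned: $B^{-1}I\preceq\Sigma_1\preceq BI$.

**(A2)** The latent vectors are independent, and $z_i\sim N(\zeta_i,\rho^2I)$. The centers $\zeta_i$ are arbitrary subject to $\|\zeta_i\|_\infty\le B$, and $B^{-1}\le\rho\le B$.

**(A3)** $h_k<\binom{N-R}{k}$.

**(A4)** The $R$-th singular value of $W$ is at least $B^{-1}$.

Assumption (A2) is the usual smoothed model, and it allows the components to be nearly parallel. Only (A3) limits their number. It can be checked by counting parameters.

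**Lemma 2.** *If $q\ge2$, $p\ge qk$ and $k^{q-1}(N-R)\ge8p^q$, then (A3) holds.*

In particular, if $N-R\ge\varepsilon p^q$ with $\varepsilon\in(0,1)$ and $p$ is large, one can take $k=\lceil8/\varepsilon\rceil$.

### 4.3 Accuracy of LIMA

**Theorem 1.** *There is a constant $C=C(q,k)$ with the following property. Let (A1)–(A4) hold, let $0<\tau\le B^{-C}$, and set $\lambda=\tau^{2k-2}$. Suppose that*
$$
\|E\|\le B^{-C}\tau^{k-1},\qquad\|\widehat\Sigma-\Sigma_D\|\le\lambda/2. \tag{4.3}
$$
*Then, with probability at least $1-B^{-1}$, the output of Algorithm 1 satisfies, after reordering and changing signs,*
$$
\max_{i\le s}\ \big\|\hat v_i-v_i/\|v_i\|\big\|\le B^C\tau .
$$

Thus accuracy $\delta$ is reached in polynomial time under adversarial noise of size $B^{-O(1)}\delta^{k-1}$. The generator itself is not needed.

**Corollary 1.** *Let $\widehat\Sigma$ be the empirical moment matrix of at least $B^C\lambda^{-2}$ independent samples $g(z)$, $z\sim N(0,I_p)$, with $C=C(q,k)$ large enough. Then the second condition in (4.3) holds with probability at least $1-B^{-1}$.*

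**Remark 1. Distribution shift.** The samples in Corollary 1 come from the standard latent law. The components may come from the shifted and much narrower laws allowed by (A2).

**Sketch of the proof.** The proof has four steps. The first repeats the argument of Proposition 1 for a random basis, with singular values in place of ranks. It produces certificates that are small on the image of $g$, but only with inverse-polynomial probability. The second step observes that the cost of the best certificate is a ratio of two polynomials of bounded degree. This raises the probability to nearly one and extends the bound to arbitrary centers. The third step shows that $\widehat{\mathcal S}$ is close to $\mathcal S$, and the fourth analyzes the diagonalization.

### 4.4 Block terms, tensors and Gaussian moments

**Corollary 2.** *Fix $\varepsilon\in(0,1)$, $r\ge1$ and $q\ge2$. In each of the following models, (A1) and (A3) hold for all large $n$ and all $R\le(1-\varepsilon)N$, with $B$ polynomial in $n$ and $k$ independent of $n$.*

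1. *Matrices of rank $r$: $g(G,G')=GG'^T$ with $G,G'\in\mathbb R^{n\times r}$, and $N=n^2$.*
2. *Tensors of order $q$ and rank $r$: $g=\sum_{a\le r}w_{a1}\otimes\dots\otimes w_{aq}$ with $w_{aj}\in\mathbb R^n$, and $N=n^q$.*
3. *Gaussian fourth moments: $g(Z)$ is the symmetrization of $Z\otimes Z$ for a symmetric $n\times n$ matrix $Z$, and $N=\binom{n+3}{4}$.*

In the third model, the columns of $A$ are the fourth moments of $L$ populations that mix the same centered Gaussians in different proportions. Theorem 1 separates the moments of almost $n^4/24$ such Gaussians.

The degree $k$ in the first model grows with $r$, so unbounded ranks need a different lift. Let the components be $n\times n$ matrices $V_i=G_iG_i'^T$ of rank $r$, with $s=R$. Fix $t\ge1$, put $m=r+t$, and let $\bar Z$ denote the first $m$ columns of a matrix $Z$. Define the linear map $\Psi:U\otimes\Lambda^t\mathbb R^m\to\mathbb R^n\otimes\Lambda^{t-1}\mathbb R^m$ by
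$$
\Psi\big(Z\otimes w_1\wedge\dots\wedge w_t\big)=\sum_{a=1}^t(-1)^a\,\bar Zw_a\otimes\bigwedge_{a'\ne a}w_{a'} .
$$
It can be computed from any basis of $U$. Generically $\ker\bar V_i$ has dimension $t$, and we let $\omega_i$ be the wedge product of a basis of this kernel.

**Theorem 2.** *Let $t(t-1)\le r$, $r+t\le n$ and $R\le t\lfloor n/(r+t)\rfloor$. For almost all factors $G_i,G'_i$,*
$$
\ker\Psi=\operatorname{span}\{V_i\otimes\omega_i:i\le R\},
$$
*and the $V_i$ can be recovered up to order and scale from any basis of $U$ in time $n^{O(t)}$.*

*Consequently, for every constant $\kappa\ge1$ and all large $n$, generic components can be recovered in time $n^{O_\kappa(1)}$ whenever $r\le n/2$ and $Rr\le\kappa n$.*

### 4.5 Discussion of theoretical guarantees

The number of components in Corollary 2 is optimal up to the factor $1-\varepsilon$. When $R=N$, the span is the whole space and carries no information about the components.

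The assumptions are preserved by linear compression. If $J$ has orthonormal rows, then $Jg$ satisfies (A1), and its $h_k$ is at most that of $g$. For example, suppose that matrices of fixed rank are seen only on an arbitrary fixed set of at least $R+\varepsilon n^2$ entries. Then LIMA separates their observed parts.

Two limitations remain. The error in Theorem 1 scales as $\|E\|^{1/(k-1)}$, and we do not claim that this exponent is necessary. Theorem 2 is proved only for exact data.

## 5 Comparison with existing results

### 5.1 Description of the JLV algorithm

The closest work is Johnston, Lovitz and Vijayaraghavan (2023), abbreviated JLV. They assume that $\mathcal X$ is irreducible, is cut out by $\beta\binom{N+d-1}{d}$ given independent forms of degree $d$, and has no equations of degree $d-1$. Extending De Lathauwer (2006), they intersect $S^d(U)$ with the annihilator of these forms and then diagonalize. Their Theorem 2 gives exact recovery of generic components in time $N^{O(d)}$ when
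$$
R\le\beta(N+d-1)/d!\,.
$$
For fixed rank $r$, their Corollary 4 gives $R\le(1-o(1))\,n^2/((r+1)!)^2$. This is about $n^2/36$ for $r=2$ and $n^2/576$ for $r=3$. For $r=1$, Dastidar *et al.* (2025) improve the constant from $1/4$ to $1/2$, and show that the degree-two intersection is too large beyond $1/\sqrt2$.

### 5.2 Theoretical comparison of JLV and LIMA

For fixed $d$ and $\beta$, the JLV hypothesis gives $h_d(\mathcal X)\le(1-\beta)\binom{N+d-1}{d}$. Proposition 1 with $k=d$ therefore already allows $R\le(\beta/d-o(1))N$. In the models of Corollary 2, a larger $k$ brings the fraction arbitrarily close to one. Theorem 1 adds tolerance to noise and removes the need for equations. The price is a higher lifting degree, so JLV is much cheaper within its own range.

For growing $r$, the JLV running time $n^{O(r)}$ is not polynomial. The eigenvalue methods of De Lathauwer (2008) and Domanov and De Lathauwer (2020) do allow large ranks. To our knowledge, their generic polynomial-time guarantees require the total rank $Rr$ to be roughly at most $n$. Theorem 2 allows any constant multiple of $n$.

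Several of our tools have earlier sources. The inverse moment matrix was used as a measure of typicality by Pauwels and Lasserre (2016). Condition (A3) resembles the hypotheses of Eakin and Sathaye (1976) and Green (1989), which concern sections without planted points. Our use of permutation symmetry is in the spirit of algebraic shifting (Kalai, 2002). Leave-one-out bounds are standard in smoothed analysis (Bhaskara *et al.*, 2014). The map $\Psi$ is the linearized support-minors system of Bardet *et al.* (2020), and is a Koszul flattening of the kind used by Kothari *et al.* (2025). What Theorem 2 adds is the determination of its kernel when all $R$ components have low rank.

## 6 Appendix

In Sections 6.1 and 6.2, the letter $C$ denotes constants that may change from line to line. They depend only on $q$, $k$ and other explicitly fixed integers, and **never on $\tau$ or $\lambda$**. An estimate holds *with high probability* if, for every fixed $a$, it holds with probability at least $1-B^{-a}$ for a suitable $C$. This notion is preserved under intersections of $B^{O(1)}$ events.

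### 6.1 Polynomials of Gaussian vectors

We use the inequality of Carbery and Wright (2001, Theorem 8). If $P\neq0$ has degree at most $m$ and $\xi$ is standard Gaussian, then
$$
\Pr\big(|P(\xi)|\le\theta\|P\|_\gamma\big)\le C_0\,m\,\theta^{1/m}\qquad(\theta>0), \tag{6.1}
$$
where $C_0$ is absolute. Call a Gaussian vector *admissible* if its coordinates are independent, with means in $[-B,B]$ and standard deviations in $[B^{-1},B]$.

**Lemma 3.** *Fix $m$. Let $P,P'$ be polynomials of degree at most $m$ in at most $kB$ variables.*

*(i) $\|PP'\|_\gamma\le B^C\|P\|_\gamma\|P'\|_\gamma$, and $|P(x)|\le B^C(1+\|x\|_\infty)^m\|P\|_\gamma$ for all $x$.*

*(ii) If $z$ is admissible, then $B^{-C}\|P\|_\gamma\le|P(z)|\le B^C\|P\|_\gamma$ with high probability.*

*Proof.* Let $|P|_1$ be the sum of the absolute values of the coefficients of $P$. There are at most $B^C$ monomials of degree at most $2m$, and each has Gaussian norm at most $C$. Each normalized Hermite polynomial of such a degree has $|\cdot|_1\le C$. Hence $|\cdot|_1$ and $\|\cdot\|_\gamma$ agree up to a factor $B^C$ in these degrees. Part (i) is immediate for $|\cdot|_1$.

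For (ii), write $z$ as a coordinatewise affine function of a standard Gaussian vector. This substitution and its inverse multiply $|\cdot|_1$ by at most $(2B^2)^m$. So $(\mathbb E\,P(z)^2)^{1/2}$ and $\|P\|_\gamma$ agree up to a factor $B^C$. Now apply (6.1) and Markov's inequality. ∎

**Lemma 4.** *Let $\Pi\in\mathbb R^{N'\times N}$ have orthonormal rows. Consider a matrix with at most $N'$ independent columns, each of the form $\Pi g(z)$ or $\Pi z$ with $z$ admissible. With high probability, its singular values lie in $[B^{-C},B^C]$.*

*Proof.* The upper bound follows by applying Lemma 3(ii) to each entry. For the lower bound, condition on all columns but one, and take a unit vector $w$ orthogonal to them. By (A1), the inner product of $w$ with the remaining column is a polynomial of Gaussian norm at least $B^{-1/2}$. So, with high probability, every column is at distance at least $B^{-C}$ from the span of the others. The least singular value is at least the smallest of these distances divided by $\sqrt{N'}$. ∎

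We also use a standard perturbation bound. If $M$ has rank $j$, then the projectors onto the top $j$ left singular subspaces of $M$ and $\widehat M$ differ in norm by at most
$$
2\|\widehat M-M\|/\sigma_j(M). \tag{6.2}
$$

### 6.2 Proof of Theorem 1

Define the *energy* of a form by
$$
\mathcal E(f)=|f|_g^2+\lambda\|f\|^2 .
$$
For a linear form $\ell$, Lemma 3(i) and (A1) give
$$
|f\ell|_g\le B^C\|\ell\|\,|f|_g,\qquad\mathcal E(f\ell)\le B^C\|\ell\|^2\,\mathcal E(f). \tag{6.3}
$$

In Steps 1 and 2, fix a basic monomial and condition on the components that do not occur in it. Choose $\Pi\in\mathbb R^{c\times N}$ with orthonormal rows that annihilates them. Identify a form $f$ on $\mathbb R^c$ with $f\circ\Pi$, which has the same norm. Condition (4.1) for such a form involves only the projections of the components that occur in the monomial. We call these components *active*. There are at most $k$ of them.

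#### 6.2.1 Step 1: Certificates under the standard Gaussian law

**Lemma 5.** *Suppose that the active latent vectors are independent and standard Gaussian. With probability at least $B^{-C}$, the projected active components are linearly independent, and there is a certificate $f$ on $\mathbb R^c$ with $\mathcal E(f)\le B^C\tau^2$.*

*Proof.* For kinds (a) and (b), draw $c$ independent projected components $u_1,\dots,u_c$ with standard Gaussian latent vectors. Their type is the common type in case (a), and the type of $v_i$ in case (b). Let $\mathcal G$ be the event that $[u_1,\dots,u_c]$ has all singular values in $[B^{-C},B^C]$. This event is invariant under permutations of the $u_i$, and $\Pr(\mathcal G)\ge1/2$ by Lemma 4.

On $\mathcal G$, let $y_1,\dots,y_c$ be the dual coordinates, and set
$$
\mu_d=\min_{\|a\|=1}\Big|\sum_{|S|=d}a_Sy_S\Big|_g,\qquad1\le d\le k .
$$
These numbers are also invariant under permutations. We have $\mu_1\ge B^{-C}$ by (A1), and $\mu_k=0$ by (A3).

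*Kind (a).* A minimizer for $d=k$ has a coefficient with $|a_S|\ge c^{-k/2}$. For each $S$, consider the event that $\mathcal G$ holds and some minimizer has this property at $S$. These events have equal probabilities and cover $\mathcal G$. So the event for $S=\{1,\dots,k\}$ has probability at least $c^{-k}/2$. Dividing the corresponding form by $a_S$ gives a certificate $f$ for $u_1,\dots,u_k$ with $|f|_g=0$ and $\|f\|\le B^C$. Its energy is at most $B^C\lambda\le B^C\tau^2$.

*Kind (b).* Let $d\in\{2,\dots,k\}$ be the least index with $\mu_d\le\tau\mu_{d-1}$. It exists because $\mu_k=0$, and its minimality gives
$$
\mu_{d-1}\ge\tau^{d-2}\mu_1\ge B^{-C}\tau^{k-2}. \tag{6.4}
$$
For a minimizer in degree $d$, some index $i$ satisfies $\sum_{S\ni i}a_S^2\ge1/c$. By symmetry, with probability at least $1/(2c)$, the event $\mathcal G$ holds and some minimizer has this property at $i=1$. Write the corresponding form as $F=y_1F_1+F_0$, with $F_0,F_1$ free of $y_1$. The form $F_1$ is a combination of the $y_S$ with $|S|=d-1$, and its coefficient vector has norm at least $c^{-1/2}$. Therefore
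$$
|F|_g=\mu_d,\qquad|F_1|_g\ge\mu_{d-1}/\sqrt c,\qquad\|F\|\le B^C .
$$
Draw $u'=\Pi g(z')$ with an independent standard Gaussian $z'$. By Lemma 3(ii), with conditional probability at least $1/2$,
$$
|F(u')|\le B^C\mu_d,\qquad|F_1(u')|\ge B^{-C}\mu_{d-1},\qquad|y_2(u')|\ge B^{-C}.
$$
Since $y_2(u_1)=0$, the vectors $u_1$ and $u'$ are then linearly independent. Put $\ell=y_2/y_2(u')$ and
$$
f=\frac{\ell^{\,k-d}\,\big(F-F(u')\,\ell^{\,d}\big)}{F_1(u')} .
$$
By (4.2), $f(x_1u_1+x_2u')=x_1x_2^{k-1}$. By (6.3) and (6.4),
$$
|f|_g\le B^C\mu_d/\mu_{d-1}\le B^C\tau,\qquad\|f\|\le B^C/\mu_{d-1}\le B^C\tau^{2-k}.
$$
As $\lambda=\tau^{2k-2}$, it follows that $\mathcal E(f)\le B^C\tau^2$. The pair $(u_1,u')$ has the law required in the lemma.

*Kind (c).* By (A3), there is a form $F$ of degree $k$ on $\mathbb R^c$ with $\|F\|=1$ and $|F|_g=0$. Its Hermite component of degree $k$ has squared norm $k!$, so $\|F\|_\gamma\ge1$. A standard Gaussian $u\in\mathbb R^c$ therefore satisfies $|F(u)|\ge B^{-C}$ with probability at least $1/2$. Take $f=F/F(u)$. ∎

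#### 6.2.2 Step 2: Transfer to the smoothed model

Choose an $\mathcal E$-orthonormal basis of the forms of degree $k$ on $\mathbb R^c$. In this basis, let $\Phi$ be the matrix of the linear map that sends $f$ to the coefficient vector of
$$
f\Big(\sum_{i\text{ active}}x_i\Pi v_i\Big).
$$
The matrix $\Phi$ has at most $\binom{2k-1}{k}$ rows. Its entries are polynomials of degree at most $qk$ in the active latent vectors. It has full row rank whenever the vectors $\Pi v_i$ are linearly independent.

Let $\alpha$ index the row of the basic monomial. Let $\Delta=\det(\Phi\Phi^T)$, and let $\Delta'$ be the principal minor obtained by deleting row and column $\alpha$, with the empty minor equal to one. When $\Delta>0$, the least energy of a certificate on $\mathbb R^c$ is
$$
\min\{\|w\|^2:\Phi w=e_\alpha\}=\big[(\Phi\Phi^T)^{-1}\big]_{\alpha\alpha}=\Delta'/\Delta .
$$
Both $\Delta$ and $\Delta'$ are nonnegative polynomials whose degrees are bounded in terms of $q$ and $k$. Their coefficients depend on $\lambda$, but the constants of Lemma 3 do not depend on the coefficients.

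Under the standard Gaussian law, Lemma 5 shows that the event $\{\Delta>0,\ \Delta'\le B^C\tau^2\Delta\}$ has probability at least $B^{-C}$. Apply Lemma 3(ii) to $\Delta$ and $\Delta'$, with a smaller total failure probability. Some point then satisfies all these estimates at once. Consequently,
$$
\Delta\not\equiv0,\qquad\|\Delta'\|_\gamma\le B^C\tau^2\|\Delta\|_\gamma .
$$
Now apply Lemma 3(ii) under the law in (A2). With high probability, $\Delta>0$ and $\Delta'/\Delta\le B^C\tau^2$.

These bounds are uniform in $\Pi$, so we may remove the conditioning and take a union bound over the at most $B^k$ basic monomials. With high probability, we also have $\|z_i\|_\infty\le B^C$ for all $i$, and the singular values of $V$ lie in $[B^{-C},B^C]$ by Lemma 4. We work on the intersection of these events from now on.

Take the $\ell_i$ to be the rows of the pseudoinverse of $V$, so that $\|\ell_i\|\le B^C$. By Lemma 1 and (6.3), every monomial $x^\alpha$ of degree $D$ other than $x_1^D,\dots,x_s^D$ has a certificate $f_\alpha$ with
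$$
\mathcal E(f_\alpha)\le B^C\tau^2. \tag{6.5}
$$

#### 6.2.3 Step 3: Estimation of the lifted subspace

The norm dual to the energy is
$$
\|T\|_*=\langle T,(\Sigma_D+\lambda I)^{-1}T\rangle^{1/2}=\max_{f\ne0}\frac{\langle f,T\rangle}{\mathcal E(f)^{1/2}} .
$$
Let $T=\sum_\alpha t_\alpha v^\alpha\in S^D(U)$. By (6.5), $|t_\alpha|=|\langle f_\alpha,T\rangle|\le B^C\tau\|T\|_*$ for every coefficient except those of $v_1^{\otimes D},\dots,v_s^{\otimes D}$. There are at most $B^C$ coefficients, and $\|v^\alpha\|\le B^C$. Hence
$$
\operatorname{dist}(T,\mathcal S)\le B^C\tau\|T\|_*\qquad\text{for }T\in S^D(U). \tag{6.6}
$$

For $j\le s$ and any form $f$ of degree $D$, Lemma 3(i) gives $|f(v_j)|=|(f\circ g)(z_j)|\le B^C|f|_g$. Thus $\|v_j^{\otimes D}\|_*\le B^C$. If $T=\sum_{j\le s}t_jv_j^{\otimes D}$, then
$$
|t_j|=|\langle\ell_j^D,T\rangle|\le B^C\|T\|,\qquad\text{and so}\qquad\|T\|_*\le B^C\|T\|. \tag{6.7}
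$$

We now account for the noise. By (A4), $\sigma_R(VW^T)\ge B^{-C}$. By (6.2), rotation through the principal angles gives an orthogonal matrix $O$ with $OU=\widehat U$ and $\|O-I\|\le B^C\|E\|$. If the constant in (4.3) is large enough, then $\mathcal O=O^{\otimes D}$ satisfies
$$
\|\mathcal O-I\|\le D\|O-I\|\le\sqrt\lambda\le\tau .
$$
Since $\|\cdot\|_*\le\lambda^{-1/2}\|\cdot\|$, we obtain $\|\mathcal OT-T\|_*\le\|T\|$ for all $T$. Moreover, by (4.3), the quadratic form used by the algorithm lies between $\frac23\|T\|_*^2$ and $2\|T\|_*^2$.

By (6.7), this form is at most $B^C\|T\|^2$ on the $s$-dimensional subspace $\mathcal O\mathcal S\subset S^D(\widehat U)$. By the min–max principle, the same bound holds on $\widehat{\mathcal S}$. For a unit tensor $\widehat T\in\widehat{\mathcal S}$, the tensor $T=\mathcal O^{-1}\widehat T$ therefore lies in $S^D(U)$ and satisfies $\|T\|_*\le B^C$. Inequality (6.6) and $\|\widehat T-T\|\le\tau$ give $\operatorname{dist}(\widehat T,\mathcal S)\le B^C\tau$. The two subspaces have equal dimensions, so their orthogonal projectors satisfy
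$$
\|\operatorname{Proj}_{\widehat{\mathcal S}}-\operatorname{Proj}_{\mathcal S}\|\le B^C\tau. \tag{6.8}
$$

#### 6.2.4 Step 4: Extraction of the components

Put $b_i=v_i/\|v_i\|$ and $H=[b_1,\dots,b_s]$, so that $\sigma_s(H)\ge B^{-C}$. Let $\Gamma$ be the Gram matrix of the tensors $b_i^{\otimes D}$. By (6.7), $B^{-C}I\preceq\Gamma\preceq sI$.

Project the two Gaussian tensors of the algorithm onto $\mathcal S$. The results are $\sum_ia_ib_i^{\otimes D}$ and $\sum_ia'_ib_i^{\otimes D}$, where $a$ and $a'$ are independent with law $N(0,\Gamma^{-1})$. Their contractions are
$$
M=H\operatorname{diag}(a)H^T,\qquad M'=H\operatorname{diag}(a')H^T .
$$
We have $\mathbb E\,a_i'^2\ge1/s$, and $\mathbb E(a_ia'_j-a_ja'_i)^2\ge2/s^2$ for $i\ne j$. By (6.1) and Markov's inequality, the following hold with high probability:

- both Gaussian tensors and both vectors $a,a'$ have norm at most $B^C$;
- $|a'_i|\ge B^{-C}$ for all $i$;
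- the ratios $a_i/a'_i$ are at least $B^{-C}$ apart.

By (6.8), $\widehat M$ and $\widehat M'$ are then within $B^C\tau$ of $M$ and $M'$. Since $\sigma_s(M')\ge B^{-C}$, (6.2) gives $\|PP^TH-H\|\le B^C\tau$. For $\tau$ below a sufficiently large negative power of $B$, the matrix $\widetilde H=P^TH$ has an inverse of norm at most $B^C$, and
$$
\widetilde H^{-1}(P^T\widehat MP)(P^T\widehat M'P)^{-1}\widetilde H=\operatorname{diag}(a_i/a'_i)+E',\qquad\|E'\|\le B^C\tau .
$$
The Gershgorin discs of this real matrix are disjoint, so each contains one eigenvalue, which is real. Let $w$ be a unit eigenvector for the $i$-th disc. For $j\ne i$, row $j$ of the eigenvector equation and the separation of the ratios give $|w_j|\le B^C\tau$. Hence $P\widetilde Hw$ is within $B^C\tau$ of $\pm b_i$. Normalization completes the proof. ∎

### 6.3 Proof of Theorem 2

Generically, the $V_i$ are linearly independent and the spaces $\ker\bar V_i$ are distinct and of dimension $t$. The $R$ tensors $V_i\otimes\omega_i$ are then independent and lie in $\ker\Psi$.

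In the basis $V_1,\dots,V_R$, the map $\Psi$ becomes a map on $\mathbb R^R\otimes\Lambda^t\mathbb R^m$ whose entries are polynomials in the factors. It therefore suffices to find one choice of $n\times m$ matrices $\bar V_i$ of rank at most $r$ for which this map has nullity $R$. In coordinates, the unknowns are numbers $\xi_{i,S}$, for $i\le R$ and $S\subset[m]$ with $|S|=t$. The equations are
$$
\sum_{j\notin S'}\pm\sum_{i=1}^R\xi_{i,S'\cup\{j\}}\,\bar V_ie_j=0,\qquad S'\subset[m],\ |S'|=t-1, \tag{6.9}
$$
with signs that depend only on $j$ and $S'$.

Let $b=\lfloor n/m\rfloor$, and take mutually orthogonal subspaces $Y_1,\dots,Y_m\subset\mathbb R^n$ of dimension $b$. Since $t^2\le m$, there are disjoint sets $K_1,\dots,K_t\subset[m]$ of size $t$. Divide the $R\le tb$ components into $t$ classes of size at most $b$, and let $K(i)$ be the set indexed by the class of $i$. Let column $j$ of $\bar V_i$ be zero for $j\in K(i)$, and a generic vector of $Y_j$ otherwise. Each $\bar V_i$ has rank $r$.

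The terms of (6.9) with different $j$ lie in orthogonal subspaces. The system therefore splits into one system for each $S$:
$$
\sum_{i=1}^R\xi_{i,S}\,\bar V_ie_j=0\qquad\text{for all }j\in S. \tag{6.10}
$$
The unknowns with $K(i)=S$ are free. We claim that all other unknowns vanish.

Give each $j\in S$ a total of $b$ slots, one for each vector in a basis of $Y_j$. Join a component $i$ with $K(i)\ne S$ to all slots of all $j\in S\setminus K(i)$. A nonempty set of such components from one class has at most $b$ elements and at least $b$ neighbors. A set that meets two classes is adjacent to all $tb\ge R$ slots, because the sets $K_1,\dots,K_t$ are disjoint. By Hall's theorem, the components can be matched to distinct slots.

The matching selects a minor of the matrix of (6.10) that is a nonzero polynomial in the free entries. This proves the claim for generic entries, simultaneously for all $S$. Each component contributes exactly one free unknown, so the nullity is $R$.

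To recover the components, let $X$ be the invertible matrix of their coordinates in the given basis of $U$. Compute a basis of $\ker\Psi$, and apply two independent Gaussian functionals $\varphi,\varphi'$ to its $\Lambda^t$ factor. This produces the matrices
$$
X\operatorname{diag}(\varphi(\omega_i))X'\qquad\text{and}\qquad X\operatorname{diag}(\varphi'(\omega_i))X',
$$
with the same invertible $X'$. The $\omega_i$ are pairwise nonparallel, so the ratios $\varphi(\omega_i)/\varphi'(\omega_i)$ are almost surely distinct. The eigenvectors of the first matrix times the inverse of the second are the columns of $X$. All matrices involved have size $n^{O(t)}$.

For the last assertion, take $t=\lceil4\kappa\rceil$. If $r\ge t(t-1)$, then $r+t\le2r\le n$, and
$$
t\Big\lfloor\frac n{r+t}\Big\rfloor\ge\frac{tn}{4r}\ge\frac{\kappa n}r\ge R .
$$
Otherwise $r$ is bounded in terms of $\kappa$. For large $n$, the value $R\le\kappa n$ is then covered by the fixed-rank guarantee of JLV quoted in Section 5.1. ∎

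### 6.4 Proofs of auxiliary statements

*Proof of Lemma 2.* A form of degree $k$ composed with $g$ is a polynomial of degree at most $qk$ in $p$ variables. Since $(2e/q)^q\le e^2<8$ for $q\ge2$,
$$
h_k\le\binom{p+qk}{qk}\le\Big(\frac{2ep}{qk}\Big)^{qk}<\Big(\frac{8p^q}{k^q}\Big)^k\le\Big(\frac ck\Big)^k\le\binom ck .
$$
The last step uses $c\ge k$, which follows from $c/k\ge8(p/k)^q$. ∎

*Proof of Corollary 1.* By Lemma 3(i) and (A1), $\mathbb E\|g(z)\|^{4D}\le B^C$. With $n_0$ samples, the expected squared Frobenius norm of $\widehat\Sigma-\Sigma_D$ is therefore at most $B^C/n_0$. Apply Markov's inequality. ∎

*Proof of Corollary 2.* In the second model, $\Sigma_1=rI$ and $p=qnr$. Lemma 2 applies for large $n$ once $k^{q-1}\ge8(qr)^q/\varepsilon$. The first model is the case $q=2$, where one can take $k=\lceil32r^2/\varepsilon\rceil$.

In the third model, use orthonormal coordinates on the space of symmetric matrices, which has dimension $p=\binom{n+1}2$. A tensor $T\in S^4(\mathbb R^n)$ defines a quadratic form on this space with Frobenius norm $\|T\|$. Hence
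$$
\mathbb E\langle T,g(Z)\rangle^2=2\|T\|^2+(\operatorname{tr}T)^2,
$$
and $2I\preceq\Sigma_1\preceq(p+2)I$. Since $N\ge p^2/6$, Lemma 2 applies for large $n$ with $k=\lceil48/\varepsilon\rceil$. ∎
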